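# Polynomial Lower Bounds for Approximate Representation of Terminal Cut Functions of Digraphs and Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $n$ terminals and any number of auxiliary vertices defines a submodular function: the value of a set of terminals is the minimum weight of a cut separating it from the other terminals. Beideman, Chandrasekaran, Chekuri, and Xu asked whether extra vertices can be traded for a better approximation factor in hypergraph representations. We study this trade-off for functions that have an exact representation, where it becomes the problem of vertex sparsification. In undirected graphs, all auxiliary vertices can be removed at the cost of a factor $O(\log n/\log\log n)$.

Our main result is that in digraphs, no polynomial number of vertices guarantees a subpolynomial factor. We construct an explicit digraph with $n$ terminals such that, for every $\alpha\ge 2^{\sqrt{\log n}}$, every weighted digraph that $\alpha$-approximates its terminal cuts has $n^{\Omega(\log n/\log \alpha)}$ vertices. For undirected hypergraphs, we prove a polynomial lower bound under a smaller vertex budget. For fixed $\gamma\in(0,1]$, hypergraphs with fewer than $n^{1-\gamma}$ auxiliary vertices lose a factor $\Omega(n^{\gamma/200})$ in the worst case.

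**Keywords and phrases** Submodular Functions, Digraphs, Hypergraphs, Vertex Sparsification, Lower Bounds

## 1 Introduction

Let $H$ be a graph, digraph, or hypergraph on a vertex set $V'$ with non-negative weights $w$. Its *cut function* $d$ maps $U\subseteq V'$ to the total weight of the edges crossing $U$. An arc crosses $U$ if it leaves $U$, and a hyperedge crosses $U$ if it meets both $U$ and $V'\setminus U$. Fix a set $V\subseteq V'$ of $n$ *terminals* and call the other vertices *auxiliary*. The *terminal cut function* of $H$ is

$$g(A):=\min\{d(U): U\subseteq V',\ U\cap V=A\}\quad\forall\, A\subseteq V.$$

It is submodular, and it is symmetric when $H$ is undirected. For $\alpha\geq 1$, we call $H$ an *$\alpha$-representation* of a function $f:2^V\to\mathbb R_{\ge0}$ if

$$g(A)\le f(A)\le\alpha g(A)\quad\forall\, A\subseteq V.$$

Devanur, Dughmi, Schwartz, Sharma, and Singh [9] studied representations without auxiliary vertices. For non-negative submodular functions vanishing on $\emptyset$ and $V$, they showed that digraphs achieve the factor $n^2/4$. For the symmetric ones, graphs achieve $n-1$. Their tight example for digraphs is represented exactly once two auxiliary vertices are allowed.

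Beideman, Chandrasekaran, Chekuri, and Xu [3] showed that hypergraphs without auxiliary vertices lose a factor $\Omega(n^{1/3}/\log^2 n)$ on some symmetric submodular function. They concluded by asking about the trade-off between the factor and the number of vertices. Their formulation keeps all new vertices on one side of the cut; we use the usual convention of minimizing over their placement.

There are two possible obstacles to a small representation. A function may have no exact representation of any size [21], or it may have only huge ones. This work is about the second obstacle. If $f$ is itself a terminal cut function, then an $\alpha$-representation of $f$ is known as a *vertex cut sparsifier of quality $\alpha$*.

For undirected graphs, Moitra [18] showed that the factor $O(\log n/\log\log n)$ is achievable with no auxiliary vertices, and a loss of roughly $\sqrt{\log n}$ is then necessary [4, 17]. Exact representations need at most $2^{2^n}$ vertices [13] and sometimes need $2^{\Omega(n)}$ [16]. Suppose that the weights are integers and their total at the terminals is $C$. Then poly$(C)$ vertices suffice for a constant factor in graphs, by Chuzhoy [8], and even for exact representation in digraphs, by Kratsch and Wahlström [15]. For hypergraphs, Jiang, Huang, Saranurak, and Zhang [14] preserve cuts of bounded value. Since $C$ can be arbitrarily large compared with $n$, these results leave the following question.

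▶ **Question 1.** *Does every terminal cut function of a weighted digraph or hypergraph have an $n^{o(1)}$-representation with poly$(n)$ vertices?*

The published lower bounds that we know of for approximation with auxiliary vertices are of a different kind. Chen and Tan [6] treat factors close to $1$ and sparsifiers obtained by contraction, and Chen, Tan, and Yang [7] treat multicommodity flows.

### 1.1 Our Results

We answer Question 1 negatively for digraphs. Logarithms are to base $2$.

▶ **Theorem 2.** *For every sufficiently large $n$, there is an explicit acyclic digraph with $n$ terminals and unit weights that has the following property. For every $\alpha\ge 2^{\sqrt{\log n}}$, every weighted digraph that is an $\alpha$-representation of its terminal cut function has at least*

$$n^{\log n/(4000\log\alpha)}$$

*vertices.*

The representation need not be a subgraph or a contraction of the given digraph, and it may have cycles and arbitrary real weights. The given digraph has $2^{O(n\log n)}$ vertices.

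▶ **Corollary 3.** *Fix $D\ge1$. For all sufficiently large $n$, some $n$-terminal digraph has a terminal cut function with no $\alpha$-representation by a digraph on at most $n^D$ vertices for any $\alpha<n^{1/(4000D)}$.*

Together with the upper bound of [9], this shows that the best factor for digraphs is $n^{\Theta(1)}$ under every fixed polynomial vertex budget. In particular, the dependence on $C$ in the theorem of Kratsch and Wahlström cannot be removed, even at the price of a factor $n^{o(1)}$.

Next, we show that Moitra's theorem fails for hypergraphs by a polynomial factor.

▶ **Theorem 4.** *Fix $\gamma\in(0,1]$. For every sufficiently large $n$, there is an explicit hypergraph with $n$ terminals and at most $n$ auxiliary vertices that has the following property. If a weighted hypergraph with fewer than $n^{1-\gamma}$ auxiliary vertices is an $\alpha$-representation of its terminal cut function, then $\alpha=\Omega(n^{\gamma/200})$.*

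The case $\gamma=1$ is that of no auxiliary vertices. Theorem 4 does not settle Question 1 for hypergraphs.

Symmetrized rank functions $r_{\rm sym}(A):=r(A)+r(V\setminus A)-r(V)$ of partition matroids are within a constant factor of hypergraph cut functions [3]. Our construction shows that this does not extend to transversal matroids.

▶ **Corollary 5.** *For every sufficiently large $n$, there is an explicit transversal matroid on $n$ elements such that every $\alpha$-representation of $r_{\rm sym}$ by a hypergraph without auxiliary vertices has $\alpha=\Omega(n^{1/200})$.*

The lower bound in [3] is a counting argument. Our proof of Theorem 2 instead uses the flows and cuts of a supposed small representation. We sample several flow paths through a common vertex. If there are few vertices, then the sources of some of these paths predict the source of another, or the same holds for the sinks. We show that such a prediction is incompatible with the small cuts between the terminals.

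Several ingredients have precedents.

- Our digraph indexes its vertices by all vectors of a large space. This device appears in amortized branching programs [19] and amortized conditional disclosure of secrets [1].
- The prediction step is a pointwise version of the conditioning argument in correlation rounding [2].
- The proof of Theorem 4 uses a weak form of the duality between covers and spread measures [11]. Its bipartite graph is in the spirit of the Ruzsa–Szemerédi constructions used for matchings [12].

### 1.2 Preliminaries

For disjoint sets of terminals $X,Y$, let $\kappa_H(X,Y)$ be the minimum of $d(U)$ over $X\subseteq U\subseteq V'\setminus Y$. It equals the minimum of $g(A)$ over $X\subseteq A\subseteq V\setminus Y$. This gives the following.

▶ **Observation 6.** *Let $H$ be an $\alpha$-representation of the terminal cut function of $H_0$. After multiplying the weights of $H$ by $\alpha$, we have $\kappa_{H_0}(X,Y)\le\kappa_H(X,Y)\le\alpha\kappa_{H_0}(X,Y)$ for all $X,Y$.*

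We use four standard facts.

1. If $\kappa_H(s,t)\ge1$ in a digraph, then there is a distribution on $s$–$t$ paths that uses each arc $e$ with probability at most $w(e)$. This follows from max-flow min-cut and flow decomposition [20].
2. Every red/blue coloring of the pairs of a $4^\ell$-element set has a monochromatic subset of size $\ell+1$ [10].
3. In a bipartite graph with neighborhood map $\Gamma$, the maximum size of a matching from a set $A$ on one side is $\min_{A'\subseteq A}\left(|A\setminus A'|+|\Gamma(A')|\right)$ [20].
4. A sum of at most $k$ independent uniform signs is at most $-x$ with probability at most $e^{-x^2/2k}$, for $x>0$ (Hoeffding's inequality).

## 2 Lower Bound for Digraphs

In this section, we prove Theorem 2 and Corollary 3.

### 2.1 The Construction

Let $q$ be a power of two and let $m:=q^9$. The terminals form two disjoint copies $S$ (*sources*) and $T$ (*sinks*) of $\mathbb F_q^8\times\mathbb F_q$. Define a bipartite graph

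$$G:=\{((x,a),(y,b))\in S\times T:\ \langle x,y\rangle=a+b\}.$$

Every vertex of $G$ has degree $m/q$. We need the following standard mixing property, which we prove in the appendix.

▶ **Lemma 7.** *Let $\sigma$ and $\tau$ be probability distributions on $S$ and $T$ whose entries are all at most $K/m$. Then $\sum_{(s,t)\in G}\sigma(s)\tau(t)\le 1/q+K/q^4$.*

Let $Q:=q^2$ and $\Omega:=\mathbb Z_Q^T$. For $s\in S$, define

$$\Omega_s:=\Big\{\omega\in\Omega:\sum_{t:(s,t)\in G}\omega_t=0\Big\},$$

so that $|\Omega_s|=Q^{m-1}$. A *$t$-line* is a set of $Q$ vectors of $\Omega$ that agree outside coordinate $t$.

The digraph $H_0$ has two auxiliary vertices $\omega^-,\omega^+$ for each $\omega\in\Omega$, and one auxiliary vertex $(t,L)$ for each sink $t$ and each $t$-line $L$. Its arcs are:

1. $s\to\omega^-$ for $s\in S$ and $\omega\in\Omega_s$;
2. $\omega^-\to\omega^+$ for $\omega\in\Omega$;
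3. $\omega^+\to(t,L)$ for $\omega\in L$;
4. $(t,L)\to t$.

Scaling all weights does not affect Theorem 2, so we give every arc the weight $Q^{1-m}$.

▶ **Lemma 8.** *We have $\kappa_{H_0}(S,T)\le q^2$. Moreover, $\kappa_{H_0}(s,t)\ge1$ if $(s,t)\in G$, and $\kappa_{H_0}(s,t)\le q^{-2}$ otherwise.*

**Proof.** The arcs of the second type separate $S$ from $T$, and their total weight is $Q$.

If $(s,t)\in G$, then every $t$-line contains exactly one vector of $\Omega_s$. This gives $Q^{m-1}$ arc-disjoint $s$–$t$ paths.

If $(s,t)\notin G$, then $\Omega_s$ is a union of $Q^{m-2}$ $t$-lines. Every $s$–$t$ path ends with the arc from one of these lines to $t$. These arcs have total weight $1/Q$. ◀

### 2.2 Small Digraphs Cannot Have These Cuts

The next theorem shows that the values in Lemma 8 alone force a large number of vertices.

▶ **Theorem 9.** *Let $\ell\ge2$ be an integer and let $\alpha\ge1$ satisfy $2^{26\ell^2}\alpha^{6\ell}\le q$. Let $H$ be a weighted digraph whose vertex set contains $S\cup T$. Suppose that*

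- *$\kappa_H(S,T)\le\alpha q^2$,*
- *$\kappa_H(s,t)\ge1$ for all $(s,t)\in G$, and*
- *$\kappa_H(s,t)\le\alpha/q^2$ for all $(s,t)\in(S\times T)\setminus G$.*

*Then $H$ has at least $q^{\ell/2}$ vertices.*

**Proof.** Suppose for contradiction that $H$ has $N<q^{\ell/2}$ vertices. Set

$$\varepsilon:=\frac{\alpha}{q^2},\quad J:=4^\ell,\quad K:=10\alpha q^2,\quad \beta:=10J\varepsilon,\quad h:=\frac1{10J^2\varepsilon},\quad\theta:=\frac h{10\sqrt q}.$$

The hypothesis on $q$ implies that $\alpha\le q$, $q\ge20J^2$, and $\theta=q^{3/2}/(100J^2\alpha)>1$.

Fix a vertex set $U_0$ that contains $S$, avoids $T$, and has $d(U_0)\le\alpha q^2$. For each $(s,t)\notin G$, fix a vertex set $U_{st}$ that contains $s$, avoids $t$, and has $d(U_{st})\le\varepsilon$.

*A random path and its pivot.* Choose $(s,t)\in G$ uniformly at random. Then choose an $s$–$t$ path $\pi$ such that

$$\Pr[e\in\pi\mid s,t]\le w(e)\quad\text{for every arc } e. \tag{1}$$

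The *pivot* $v$ is the tail of the first arc of $\pi$ that leaves $U_0$. Let $\mu$ be the distribution of $v$. For $x$ in the support of $\mu$, let $\sigma_x$ and $\tau_x$ be the distributions of $s$ and $t$ conditioned on $v=x$.

Let $c(x)$ be the total weight of the arcs with tail $x$ that leave $U_0$, and let $K_x:=c(x)/\mu(x)$. By (1), we have $\Pr[v=x\mid s,t]\le c(x)$. Since $s$ and $t$ are each uniformly distributed,

$$\max_{s'}\sigma_x(s')\le \frac{K_x}m,\qquad\max_{t'}\tau_x(t')\le \frac{K_x}m,\qquad\mathbb E[K_v]\le d(U_0)\le\alpha q^2. \tag{2}$$

For a vertex $x$, define

$$\mathcal S(t,x):=\{s'\in S:(s',t)\notin G,\ x\in U_{s't}\},$$

$$\mathcal T(s,x):=\{t'\in T:(s,t')\notin G,\ x\notin U_{st'}\}.$$

If $\pi$ visits $U_{s't}$, then it uses an arc leaving $U_{s't}$, because it ends at $t$. For fixed $s,t,s'$, this has probability at most $\varepsilon$ by (1). Likewise, if $\pi$ visits a vertex outside $U_{st'}$, then it uses an arc leaving $U_{st'}$. Hence

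$$\mathbb E\Big|\bigcup_{x\in\pi}\mathcal S(t,x)\Big|\le\varepsilon m,\qquad\mathbb E\Big|\bigcup_{x\in\pi}\mathcal T(s,x)\Big|\le\varepsilon m. \tag{3}$$

*Prediction.* For a tuple $z=(z_1,\dots,z_r)$ of sources, let

$$P(z):=\sum_x\mu(x)\prod_{a=1}^r\sigma_x(z_a).$$

We say that $z$ *predicts* a source $s'$ if $P(z)>0$ and $P(z,s')\ge(\theta/m)P(z)$. Since $\sum_{s'}P(z,s')=P(z)$, a tuple predicts at most $m/\theta$ sources. The empty tuple predicts none, since $P(s')=1/m$ and $\theta>1$.

*The experiment.* Draw $v$ from $\mu$. Then draw $J$ triples $(s_j,t_j,\pi_j)$, $j\in[J]$, independently from the distribution of $(s,t,\pi)$ conditioned on the pivot being $v$. Each triple, taken with $v$, has the original distribution.

For $1\le r<\ell$ and distinct indices $i_1,\dots,i_r,j\in[J]$, let $F(i_1,\dots,i_r;j)$ be the event that all of the following hold:

- (a) $K_v\le K$.
- (b) The tuple $(s_{i_1},\dots,s_{i_r})$ predicts $s_j$.
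- (c) The path $\pi_j$ has an arc $xy$ such that $s_{i_1},\dots,s_{i_r}\in\mathcal S(t_j,x)$, $|\mathcal S(t_j,x)|\le\beta m$, and $xy$ leaves $U_{s_{i_a}t_j}$ for some $a\in[r]$.

Each such event has a *mirror image*. To obtain it, reverse all arcs and paths, exchange the roles of sources and sinks, complement every $U_{st}$, and keep the pivots. This exchanges $\sigma$ with $\tau$ and $\mathcal S$ with $\mathcal T$. It preserves (1)–(3), the degrees of $G$, and the bounds $d(U_{st})\le\varepsilon$. These are the only properties used below, so our arguments also apply to the mirror images.

We show that each of these events is unlikely, and then that one of them is likely to occur.

▷ **Claim 10.** Each event $F(i_1,\dots,i_r;j)$, and each mirror image, has probability at most $\ell(K\beta)^\ell q/\theta$.

*Proof.* Condition on $v$ and on $(s_j,t_j,\pi_j)$. If (a) holds, then by (2) the tuple $(s_{i_1},\dots,s_{i_r})$ takes any given value with probability at most $(K/m)^r$. So the probability of the event is at most $(K/m)^r\,\mathbb E[Z]$, where $Z$ is the number of tuples $z\in S^r$ that satisfy (b) and (c) with respect to $(s_j,t_j,\pi_j)$.

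We bound $\mathbb E[Z\mid t_j=t]$. Given $t$, the source $s_j$ is uniform on $m/q$ sources. Hence, for every fixed tuple $z$ and arc $e$, inequality (1) gives

$$\Pr[z\text{ predicts }s_j\text{ and }e\in\pi_j\mid t_j=t]\le\frac m\theta\cdot\frac qm\cdot w(e)=\frac{q\,w(e)}\theta. \tag{4}$$

We sum (4) over the pairs $(z,e)$ allowed by (c). There are $r$ choices for the position $a$ and at most $m$ choices for $z_a$. The arc $e=xy$ must leave $U_{z_at}$, and these arcs have total weight at most $\varepsilon$. Once $e$ is chosen, there are at most $(\beta m)^{r-1}$ choices for the other entries of $z$, because they lie in $\mathcal S(t,x)$. Therefore,

$$\mathbb E[Z]\le r\, m\,\varepsilon\,(\beta m)^{r-1}\,q/\theta.$$

The claim follows from $\varepsilon\le\beta$, $K\beta\ge1$, and $r<\ell$. ◀

▷ **Claim 11.** With probability at least $3/10$, one of the events $F(i_1,\dots,i_r;j)$ or one of their mirror images occurs.

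*Proof.* Consider the following conditions.

1. $\mu(v)\ge1/(10N)$.
2. $K_v\le K$.
3. $(s_i,t_j)\notin G$ for all $i\ne j$.
4. $|\mathcal S(t_j,x)|\le\beta m$ for all $j$ and all vertices $x$ of $\pi_j$.
5. For all $i\ne j$, if $s_i\in\mathcal S(t_j,v)$, then $\sigma_v(s_i)\ge h/m$.

Each of them fails with probability at most $1/10$:

- For condition 1, this holds because there are $N$ vertices.
- For condition 2, it follows from (2) and Markov's inequality.
- For condition 3, note that $s_i$ and $t_j$ are independent given $v$. Lemma 7 and (2) give $\Pr[(s_i,t_j)\in G]\le1/q+\alpha/q^2\le2/q$, and we have $2J^2/q\le1/10$.
- For condition 4, inequality (3) bounds the failure probability for each $j$ by $\varepsilon/\beta=1/(10J)$.
- For condition 5, fix $i\neq j$ and condition on $v$ and the $j$th triple. The failure probability is then at most $(h/m)|\mathcal S(t_j,v)|$. By (3), this has expectation at most $h\varepsilon=1/(10J^2)$.

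So with probability at least $3/10$, all five conditions hold together with the mirror images of conditions 4 and 5. Fix such an outcome.

For $i<j$, the set $U_{s_it_j}$ is defined by condition 3. Color the pair $\{i,j\}$ red if $v\in U_{s_it_j}$, and blue otherwise. Thus red means $s_i\in\mathcal S(t_j,v)$, and blue means $t_j\in\mathcal T(s_i,v)$. Since $J=4^\ell$, there is a monochromatic set of $\ell+1$ indices.

Suppose that this set is red, and list it in increasing order as $i_1,\dots,i_{\ell+1}$. Then

$$s_{i_a}\in\mathcal S(t_{i_b},v)\quad\text{whenever }a<b. \tag{5}$$

Condition 5 gives $\sigma_v(s_{i_a})\ge h/m$ for all $a\le\ell$. Condition 1 gives $\mu(v)\ge(10\sqrt q)^{-\ell}$. Therefore,

$$P(s_{i_1},\dots,s_{i_\ell})\ge\mu(v)(h/m)^\ell\ge(\theta/m)^\ell.$$

The left side is the product of the $\ell$ ratios $P(s_{i_1},\dots,s_{i_{r+1}})/P(s_{i_1},\dots,s_{i_r})$ for $0\le r<\ell$. So for some $r<\ell$, the tuple $(s_{i_1},\dots,s_{i_r})$ predicts $s_{i_{r+1}}$. The empty tuple predicts nothing, so $r\ge1$.

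Let $j:=i_{r+1}$ and $U:=\bigcap_{a\le r}U_{s_{i_a}t_j}$. By (5) we have $v\in U$, whereas $t_j\notin U$. Hence $\pi_j$ has an arc $xy$ leaving $U$. By condition 4, this arc satisfies (c). So $F(i_1,\dots,i_r;j)$ occurs.

If the monochromatic set is blue, list it in decreasing order. Then $t_{i_a}\in\mathcal T(s_{i_b},v)$ whenever $a<b$. This is the mirror image of (5), and the same argument yields the mirror image of an event $F$. ◀

There are at most $2\ell J^\ell$ events, counting mirror images. We have $K\beta=100J\alpha^2$ and $q/\theta=100J^2\alpha/\sqrt q$. Claims 10 and 11 therefore give

$$\frac3{10}\le 2\ell^2J^\ell(100J\alpha^2)^\ell\cdot\frac{100J^2\alpha}{\sqrt q}=\frac{200\,\ell^2\,1600^\ell\,2^{4\ell^2}\alpha^{2\ell+1}}{\sqrt q}.$$

For $\ell\ge2$, we have $700\,\ell^2\,1600^\ell\le2^{17\ell}\le2^{9\ell^2}$. So the right side is at most

$$\frac27\cdot\frac{2^{13\ell^2}\alpha^{3\ell}}{\sqrt q}\le\frac27<\frac3{10},$$

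a contradiction. ◀

### 2.3 Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Let $q$ be the largest power of two with $2q^9\le n$. For large $n$, we have $q\ge n^{1/10}$. Take $H_0$ and add isolated terminals until there are $n$ terminals.

Let $H$ be an $\alpha$-representation, where $\log\alpha\ge\sqrt{\log n}$. Set $\ell:=\lfloor\log n/(100\log\alpha)\rfloor$. If $\ell<2$, then the claimed bound is less than $n$ and there is nothing to prove. Otherwise, since $\ell\le\sqrt{\log n}/100$,

$$26\ell^2+6\ell\log\alpha\le(0.0026+0.06)\log n\le\log q.$$

By Observation 6 and Lemma 8, Theorem 9 applies to $H$ after scaling. So $H$ has at least $q^{\ell/2}\ge n^{\ell/20}$ vertices. Finally, $\ell\ge\log n/(200\log\alpha)$. ◀

**Proof of Corollary 3.** Let $\alpha<n^{1/(4000D)}$ and $\alpha':=\max\{\alpha,2^{\sqrt{\log n}}\}$. For large $n$, we still have $\alpha'<n^{1/(4000D)}$. Every $\alpha$-representation is an $\alpha'$-representation, so by Theorem 2 it has more than $n^D$ vertices. ◀

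## 3 Lower Bound for Hypergraphs

In this section, we prove Theorem 4 and Corollary 5. We first show that the rank function of a certain transversal matroid is far from every hypergraph cut function. We then express this rank function using auxiliary vertices.

### 3.1 A Transversal Matroid

Let $b:=2^{32}$, let $k$ be a positive integer, and let $X:=[b]^{2k}$. Split the $2k$ coordinates into $k$ pairs. Let $\mathcal I$ be the family of the $2^k$ sets that contain exactly one coordinate from each pair.

Let $Y:=\{(I,a):I\in\mathcal I,\ a\in[b]^I\}$, and join each $x\in X$ to $(I,x_I)$ for every $I\in\mathcal I$. For $A\subseteq X$, let $r(A)$ be the maximum size of a matching from $A$ to $Y$.

We compare two random subsets of $X$.

- The *box* $\mathbf A$ is a product $A_1\times\dots\times A_{2k}$. Each symbol of $[b]$ belongs to each $A_j$ independently with probability $\rho:=b^{-1/2}$.
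- The *subcube* $\mathbf B$ is obtained by choosing $I\in\mathcal I$ uniformly, fixing the coordinates outside $I$ to uniformly random values, and leaving the coordinates in $I$ free.

The map $x\mapsto(I,x_I)$ is injective on $\mathbf B$. The box has at most $\sum_{I\in\mathcal I}\prod_{j\in I}|A_j|$ neighbors in $Y$. Hence

$$r(\mathbf B)=b^k\qquad\text{and}\qquad\mathbb E[r(\mathbf A)]\le2^kb^{k/2}. \tag{6}$$

The next lemma shows that no single hyperedge reflects this gap well.

▶ **Lemma 12.** *For every $W\subseteq X$,*

$$\Pr[\mathbf B\cap W\ne\emptyset]\le16^kb^{k/3}\Pr[\mathbf A\cap W\ne\emptyset]+e^{-2k/9}\,\frac{|W|}{b^k}.$$

**Proof.** Assume that $W\neq\emptyset$. A *cylinder* $C$ with *support* $J(C)\subseteq[2k]$ is a set of the form $\{x\in X:x_{J(C)}=a\}$. Every point lies in exactly $4^k$ cylinders.

Choose $y:W\to\mathbb R_{\ge0}$ that maximizes $y(W)$ subject to $y(C\cap W)\le\rho^{|J(C)|}$ for all cylinders $C$. Call a cylinder *tight* if equality holds for it. By maximality, $y(W)>0$ and every $x\in W$ lies in a tight cylinder $C_x$. Moreover,

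$$\sum_{C\text{ tight}}\rho^{|J(C)|}=\sum_{C\text{ tight}}y(C\cap W)\le4^ky(W). \tag{7}$$

Let $Z:=\rho^{-2k}\,y(\mathbf A\cap W)$, so that $\mathbb E[Z]=y(W)$. If $x$ and $x'$ agree in exactly $j$ coordinates, then $\Pr[x,x'\in\mathbf A]=\rho^{4k-j}$. Grouping the points $x'$ by their set of agreement with $x$ gives

$$\mathbb E[Z^2]\le\sum_{x\in W}y(x)\sum_{C\ni x}\rho^{-|J(C)|}y(C\cap W)\le4^ky(W).$$

By the Cauchy–Schwarz inequality, $\Pr[\mathbf A\cap W\ne\emptyset]\ge\mathbb E[Z]^2/\mathbb E[Z^2]\ge y(W)/4^k$. Together with (7), this yields

$$\sum_{C\text{ tight}}\rho^{|J(C)|}\le16^k\Pr[\mathbf A\cap W\ne\emptyset]. \tag{8}$$

Call $I\in\mathcal I$ *good* for $C$ if $|J(C)\setminus I|\ge|J(C)|/2-k/3$. For such an $I$,

$$\Pr[\mathbf B\cap C\ne\emptyset\mid I]=b^{-|J(C)\setminus I|}\le b^{k/3}\rho^{|J(C)|}. \tag{9}$$

For uniform $I$, the quantity $2|J(C)\setminus I|-|J(C)|$ is a sum of independent uniform signs, one for each pair that has exactly one coordinate in $J(C)$. So $I$ fails to be good for $C$ with probability at most $e^{-2k/9}$.

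If $\mathbf B$ meets $W$, then one of two events occurs. The first is that $\mathbf B$ meets a tight cylinder for which $I$ is good. By (8) and (9), its probability is at most the first term in the lemma. The second is that $\mathbf B$ contains some $x\in W$ such that $I$ is not good for $C_x$. Since $\Pr[x\in\mathbf B\mid I]=b^{-k}$, its probability is at most the second term. ◀

▶ **Lemma 13.** *Let $d$ be the cut function of a weighted hypergraph whose vertex set contains $X$. If $d(A)\le r(A)\le\alpha d(A)$ for all $A\subseteq X$, then $\alpha\ge|X|^{1/200}/4$.*

**Proof.** We may discard hyperedges with fewer than two vertices. For $A\subseteq X$, let $u(A)$ be the total weight of the hyperedges that meet $A$. Then $u(A)\ge d(A)\ge r(A)/\alpha$.

A hyperedge that meets $A$ crosses a uniformly random subset $A'\subseteq A$ with probability at least $1/2$. Therefore,

$$u(A)\le2\,\mathbb E[d(A')]\le2\,\mathbb E[r(A')]\le2r(A).$$

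In particular, $\sum_ew(e)|e\cap X|=\sum_{x\in X}u(\{x\})\le2b^{2k}$.

Apply Lemma 12 to $W=e\cap X$ for every hyperedge $e$, multiply by $w(e)$, and sum. Using (6), we obtain

$$\frac{b^k}\alpha\le\mathbb E[u(\mathbf B)]\le16^kb^{k/3}\cdot2\cdot2^kb^{k/2}+2e^{-2k/9}b^k.$$

Since $b=2^{32}$ and $|X|=2^{64k}$, this gives

$$\frac1\alpha\le2\cdot2^{-k/3}+2e^{-2k/9}\le4\cdot2^{-0.32k}=4|X|^{-1/200}.\qquad◀$$

### 3.2 Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Define a hypergraph $H_k$ with unit weights. Its terminals are $X\cup\{z\}$, where $z$ is a new vertex, and it has an auxiliary vertex $x'$ for each $x\in X$. Its hyperedges are the pairs $\{x,x'\}$ for $x\in X$ and the sets $\{z\}\cup\{x':x_I=a\}$ for $(I,a)\in Y$.

For $A,A'\subseteq X$, the cut $A\cup\{x':x\in A'\}$ has weight $|A\triangle A'|+|\Gamma(A')|$, where $\Gamma$ denotes the neighborhood in $Y$. Replacing $A'$ by $A'\cap A$ does not increase this weight. By the matching formula in Section 1.2, the terminal cut function of $H_k$ therefore equals $r$ on the subsets of $X$.

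Let $M:=\lceil n^{1-\gamma}\rceil$, and choose the largest $k$ with $M(2^{64k}+1)\le n$. Then $|X|=\Omega(n^\gamma)$. Take $M$ disjoint copies of $H_k$, with terminal sets $V_1,\dots,V_M$, and add isolated terminals until there are $n$ terminals.

Let $H$ be an $\alpha$-representation of the resulting terminal cut function with fewer than $n^{1-\gamma}$ auxiliary vertices. Discard its hyperedges of weight zero. Each $V_i$ has value zero, so a connected component of $H$ that meets $V_i$ contains no terminal outside $V_i$.

Since $H$ has fewer than $M$ auxiliary vertices, there is an $i$ such that the components meeting $V_i$ contain no auxiliary vertex. These components form a hypergraph on $V_i$. Its cut function agrees with the terminal cut function of $H$ on the subsets of $V_i$. Lemma 13 now gives $\alpha=\Omega(n^{\gamma/200})$. ◀

**Proof of Corollary 5.** Choose the largest $k$ with $2\cdot 2^{64k}\le n$. For each vertex of $Y$, add to $X$ one new element adjacent to that vertex only. Since $|Y|\le|X|$, we can then add loops until there are $n$ elements.

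The new elements span the resulting transversal matroid. Hence its symmetrized rank function equals $r$ on the subsets of $X$, and Lemma 13 applies. ◀

## 4 Conclusion

We showed that directed terminal cut functions can be a polynomial factor away from every digraph of polynomial size. We also showed that hypergraph terminal cut functions can be a polynomial factor away from every hypergraph with fewer than $n^{1-\gamma}$ auxiliary vertices, for fixed $\gamma\in(0,1]$. Both results contrast with the logarithmic factor available for undirected graphs. We made no attempt to optimize the constants in the exponents.

Question 1 remains open for hypergraphs. Our proof of Theorem 2 relies on directions: in an undirected hypergraph, a path of $G$ joining a non-adjacent pair $s,t$ would force $\kappa(s,t)\ge1$, contrary to Lemma 8. For digraphs, the exponent in Corollary 3 decreases as $D$ grows. Can every factor $n^{\epsilon}$ be achieved with $n^{D(\epsilon)}$ vertices, or does some fixed polynomial factor already require superpolynomially many?

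## A Proof of Lemma 7

This is the usual argument showing that the inner product is a two-source extractor (see [5] for background).

**Proof.** For $s=(x,a)$ and $t=(y,b)$, the indicator of $(s,t)\in G$ equals

$$\frac1q\sum_\chi\chi(\langle x,y\rangle-a-b),$$

where $\chi$ ranges over the additive characters of $\mathbb F_q$. The trivial character contributes $1/q$ to the sum in the lemma.

For non-trivial $\chi$, the matrix $M_\chi(s,t):=\chi(\langle x,y\rangle-a-b)$ is the tensor product of two matrices. The first has entries $\chi(\langle x,y\rangle)$, and its rows are orthogonal with length $q^4$. The second has entries $\chi(-a-b)$, rank one, and operator norm $q$. So $M_\chi$ has operator norm $q^5$.

We have $\|\sigma\|_2^2\le K/m$ and $\|\tau\|_2^2\le K/m$. Hence $|\sigma^{\mathsf T}M_\chi\tau|\le q^5K/m=K/q^4$. The $q-1$ non-trivial characters, each with coefficient $1/q$, thus contribute at most $K/q^4$ in total. ◀
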